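# Additive approximability of the min-max and min-max regret assignment problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the additive approximability of the min-max and min-max regret assignment problems in the discrete scenario case. Consider $n$ agents, $K\ge2$ scenarios, and costs in $[0,M]$, $1\le M\le n$, that vary by at most 1 between scenarios. We show that the largest additive gap of the linear relaxation is of order

$$\Delta=\min\Big\{KM,\ \big(Mn^2\log(2+K(M/n)^{2/3})\big)^{1/3},\ n\Big\}.$$

Estimating the optimum within a small constant multiple of $\Delta$ is *NP*-hard when $K$ is polynomially related to $n$ and $M\le n^{1-\varepsilon}$. An assignment with error $O(\Delta)$ can be found in polynomial time when $K\ge(n/M)^{2/3}$. In particular, for 0-1 costs and $n$ scenarios, the best error achievable in polynomial time is $\Theta(n^{2/3}\log^{1/3}n)$, unless $P=NP$.

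**Keywords:** assignment problem, min-max, min-max regret, inapproximability, discrepancy.

## 1 Introduction

In the min-max assignment problem, $n$ agents must be matched to $n$ tasks before it is known which of $K$ cost matrices, or *scenarios*, will apply. An assignment is judged by its largest cost over the scenarios. In the min-max regret version, the optimal value of each scenario is first subtracted.

Kouvelis and Yu [15] proved both problems *NP*-hard for two scenarios. Aissi, Bazgan and Vanderpooten [1] proved them strongly *NP*-hard when $K$ is unbounded, by extending a reduction from shortest path due to Hoffman and Markowitz [12]. Kasperski and Zieliński [13], also starting from shortest path, excluded a ratio of $\log^{1-\varepsilon}K$ unless *NP* has quasi-polynomial algorithms.

The reduction of [1] completes the bipartite graph with *dummy* edges of a large cost $M$. Every instance it produces has an assignment that joins the origin to the destination directly and otherwise uses edges of cost 0. Hence it cannot exhibit an additive gap larger than the cost of one edge. This leads us to ask how the difficulty of the two problems depends on $M$, and what remains of it when $M=1$. For interval data, Kasperski and Zieliński [14] recently showed that bounds in $\{0,1\}$ suffice to exclude any regret ratio below $4/3$, under the Unique Games Conjecture.

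For discrete scenarios with 0-1 costs, the best additive lower bound that we can extract from earlier work is $\Omega(\sqrt n)$. It follows from the hardness of discrepancy minimization, due to Charikar, Newman and Nikolov [4], by encoding each sign with two agents. On the positive side, Arora, Frieze and Kaplan [3] and Chekuri, Vondrák and Zenklusen [5] round fractional matchings by merging matchings along pieces of alternating cycles. For $M=1$ and $K\ge n$, the concentration bounds of [5] essentially give a randomized algorithm with error $O(n^{2/3}\log^{1/3}K)$.

We show that this last bound is the correct one, including its logarithm, and we determine the dependence on $K$ and $M$. The following results hold for both problems, with costs and $\Delta$ as in the abstract.

- For all $n,K\ge2$ and $1\le M\le n$, the largest additive gap of the linear relaxation is $\Theta(\Delta)$ (Theorems 1 and 4).
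- If $n^\varepsilon\le K\le n^{1/\varepsilon}$ and $M\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$, a gap of $\Omega(\Delta)$ is *NP*-hard to decide, even with costs in $\{0,1,M\}$ (Theorem 2).
- Under the Exponential Time Hypothesis (ETH), for every fixed $M$, a gap of $\Omega(KM)$ cannot be decided in time $F(K)n^{O(1)}$ (Theorem 3).
- An assignment with error $O(\Delta)$ can be found in deterministic polynomial time if $K\ge(n/M)^{2/3}$. For smaller $K$ we estimate the optimum within $O(\Delta)$, but the assignment we find has error $O(\Delta\log n)$ (Theorem 4).

Section 2 gives definitions and the known results that we use. Section 3 presents the main reduction. Lower bounds are proved in Section 4 and upper bounds in Section 5. Section 6 concludes.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. Logarithms are in base 2 unless a base is shown, and hidden constants are absolute unless stated otherwise.

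An instance consists of a complete bipartite graph with $n\ge2$ agents and $n$ tasks, and rational cost matrices $c^1,\dots,c^K$. Repeated scenarios are allowed. For a doubly stochastic matrix $x$, and in particular for an assignment, let

$$val(x,s)=\sum_{i,j}c^s_{ij}x_{ij},\qquad f(x)=\max_{s\in[K]}\{val(x,s)-z_s\}.$$

Here $z_s=0$ in the min-max version, and $z_s$ is the optimal value of scenario $s$ in the min-max regret version. We denote by $opt$ the minimum of $f$ over assignments and by $lp$ its minimum over doubly stochastic matrices. The latter is computable in polynomial time. The *error* of an assignment $a$ is $f(a)-opt$.

Let $M\in[n]$. An instance is *$M$-bounded* if all costs lie in $[0,M]$ and $|c^s_{ij}-c^{s'}_{ij}|\le1$ for all $i,j,s,s'$. The second condition fixes the unit of cost. Our lower bounds use a special case, the *$\{0,1,M\}$-instances*. In these, each edge either has cost 0 or 1 in every scenario, or is a dummy edge of cost $M$ in every scenario.

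Throughout the paper we put

$$\rho=n/M,\qquad \lambda=\log(2+K\rho^{-2/3}),\qquad \psi=(\rho^2\lambda)^{1/3},\qquad \varphi=\min\{K,\psi,\rho\}.$$

These four numbers are at least 1, and $\Delta=M\varphi$. We consider the following decision problems.

GAP MIN-MAX (REGRET) ASSIGNMENT

**Input:** An instance, a threshold $k$ and a gap $g>0$, such that $opt\le k$ or $opt\ge k+g$.

**Question:** Is $opt\le k$?

An assignment with error less than $g$ answers this question, as does an estimate of $opt$ within less than $g/2$.

We use five known results.

**Fact 1** (Spencer [18]; algorithm from [16, Theorem 3], applied to diagonal matrices). *Given $u_1,\dots,u_T\in[-1,1]^K$, one can find in deterministic polynomial time signs $\sigma_i\in\{\pm1\}$ with $\|\sum_i\sigma_iu_i\|_\infty=O(\sqrt{T\log(2+K/T)})$.*

**Fact 2** (Hobby and Rice [11]). *For any $K$ integrable real functions on an interval, some function with values $\pm1$ and at most $K$ sign changes is orthogonal to all of them.*

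**Fact 3** (Gabber and Galil [7], taking a fixed power of their expanders). *There is an integer $d_0\ge2$ such that, for every power $b$ of 4, one can construct in time polynomial in $b$ a graph on $[b]$ with degrees at most $d_0$ and the following property. For every vertex set $S$, at least $\min\{2|S|,b/2\}$ vertices are within distance 1 of $S$.*

**Fact 4** (Guruswami [9]; in this form [19, Lemma 3.2]). *Consider families of four-element sets in which each element belongs to at most three sets. For some constant $\gamma\in(0,1)$, it is NP-hard to distinguish the following cases: (yes) some signing of the elements by $\pm1$ gives every set sum 0; (no) every signing gives a nonzero sum to at least a fraction $\gamma$ of the sets.*

**Fact 5** (Guruswami, Lin, Ren, Sun and Wu [10], followed by the degree reduction in [6]). *Consider systems of $m$ constraints, each on two variables with labels in $[R]$, where each variable occurs in at most $d$ constraints. Under ETH, there are constants $d$ and $\gamma'\in(0,1)$ such that no algorithm with running time $F(m)R^{O(1)}$, $F$ computable, distinguishes the following cases: (yes) the system is satisfiable; (no) every labelling violates at least $\gamma'm$ constraints.*

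## 3 Reduction from vector balancing to the assignment problem

We encode each sign of a balancing problem by a long alternating cycle, which multiplies any imbalance by the length of the cycle. However, an assignment can make a sign fractional by paying for one dummy edge. We therefore need matrices that remain unbalanced when a constant fraction of the signs are fractional.

Let $A$ be a matrix with entries $\pm1$ and $N$ columns, whose set of rows is closed under negation. We call $A$ *$(\delta,\beta)$-unbalanced* if $\|Ay\|_\infty\ge\beta$ for every $y\in[-1,1]^N$ with at most $\delta N$ coordinates outside $\{\pm1\}$.

Given $n\ge2N$ and $M$, let $L=\lfloor n/N\rfloor$. We define a $\{0,1,M\}$-instance with one scenario for each row of $A$.

1. For each $j\in[N]$, create agents and tasks $(j,i)$, $i\in\mathbb Z_L$. Join agent $(j,i)$ to task $(j,i)$ by a *positive* edge and to task $(j,i+1)$ by a *negative* edge. These edges form *cycle $j$*.
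2. In scenario $s$, the positive edges of cycle $j$ cost $(1+A_{sj})/2$ and its negative edges cost $(1-A_{sj})/2$.
3. Join each of the remaining $n-NL$ agents to its own new task by an edge of cost 0. All other edges are dummy.

**Proposition 1.** *Let $k=NL/2$. For the instance defined by constructions 1-3, we have:*

*(i) the min-max and min-max regret objectives coincide;*

*(ii) $lp\le k$, and $opt\le k$ if $Ay=0$ for some $y\in\{\pm1\}^N$;*

*(iii) if $A$ is $(\delta,\beta)$-unbalanced, then $opt\ge k+\frac12\min\{\delta MN,L\beta\}$.*

**Proof.** (i) In any scenario, one of the two perfect matchings of each cycle costs 0. Thus every scenario has optimal value 0.

(ii) Use the edges of cost 0 from construction 3. Putting weight $1/2$ on all cycle edges gives value $k$ in every scenario. Taking instead the edges of sign $y_j$ in cycle $j$ gives value $k+\frac L2(Ay)_s$ in scenario $s$.

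(iii) Let $a$ be an assignment with $D$ dummy edges, and with $p_j$ positive and $q_j$ negative edges in cycle $j$. Put $y_j=(p_j-q_j)/L$. Since $\sum_j(p_j+q_j)\ge NL-D$ and $M\ge1$,

$$val(a,s)=\tfrac12\sum_j(p_j+q_j)+\tfrac L2(Ay)_s+MD\ \ge\ k+\tfrac12MD+\tfrac L2(Ay)_s.$$

The rows are closed under negation, so $f(a)\ge k+\frac12MD+\frac L2\|Ay\|_\infty$.

If no agent of cycle $j$ uses a dummy edge, then $a$ contains a perfect matching of this cycle, and $y_j=\pm1$. Thus at most $D$ coordinates of $y$ lie outside $\{\pm1\}$. Either $D>\delta N$ or $\|Ay\|_\infty\ge\beta$, and the bound follows. □

The rows of $A$ will come from the next proposition. Hadamard matrices are used to amplify discrepancy in [4], and Rabani and Shpilka [17] combine blocks through an expander to construct nets for halfspaces. We need a family whose size is linear in $N$, so we give a separate argument.

**Proposition 2.** *There is an integer $B\ge2$ with the following property. For integers $1\le t\le N$, one can construct in time polynomial in $N$ and $2^t$ a set $H(N,t)\subseteq\{\pm1\}^N$, closed under negation and of size at most $NB^t$, such that*

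$$\max_{h\in H(N,t)}\langle h,z\rangle\ge\frac{\eta^{3/2}}{160}\sqrt{Nt}$$

*whenever $0<\eta\le1$, $z\in[-1,1]^N$ and $\|z\|_2^2\ge\eta N$.*

**Proof.** Let $b$ be the power of 4 with $N/t\le b<4N/t$. Let $h_1,\dots,h_b$ be the rows of the Sylvester-Hadamard matrix of order $b$, and measure distances on $[b]$ in the graph of Fact 3.

Call $(r_1,\dots,r_t)\in[b]^t$ *admissible* if $\sum_i\mathrm{dist}(r,r_i)\le2t$ for some center $r\in[b]$. The set $H(N,t)$ consists of the concatenations $(\pm h_{r_1},\dots,\pm h_{r_t})$, over all admissible tuples and all signs, truncated to $N$ coordinates. Enumerating the center, the distances, the vertices and the signs gives at most

$$b\binom{3t}{t}d_0^{2t}\,2^t\le N(64d_0^2)^t$$

vectors. We take $B=64d_0^2$.

Pad $z$ with zeros and cut it into blocks $z^1,\dots,z^t$ of length $b$. Put $u_i(r)=|\langle h_r,z^i\rangle|$ and $\theta=\sqrt{\eta b}/10$. The signs of the blocks are free, so it suffices to find an admissible tuple with

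$$\sum_iu_i(r_i)\ge\eta t\theta/16. \tag{1}$$

Indeed, $\eta t\theta/16=\eta^{3/2}t\sqrt b/160$ and $t\sqrt b\ge\sqrt{Nt}$.

Call block $i$ *heavy* if $\|z^i\|_2^2\ge\eta b/8$. We have $\|z\|_2^2>\eta tb/4$, and each block contributes at most $b$. Hence at least $\eta t/8$ blocks are heavy.

For a heavy block $i$, orthogonality shows that the mean of $u_i(r)^2$ over $r\in[b]$ is $\|z^i\|_2^2\ge\eta b/8$. It follows that there is an integer $\ell_i\ge1$ for which

$$S_i=\{r:u_i(r)\ge\ell_i\theta\}$$

has at least $2^{-\ell_i}b$ elements. Otherwise the mean would be at most

$$\theta^2\Big(1+\sum_{\ell\ge1}(\ell+1)^22^{-\ell}\Big)=12\theta^2<\eta b/8.$$

If $\ell_i>t$ for some heavy block, take $r_1=\dots=r_t\in S_i$. This tuple is admissible and satisfies (1).

Suppose now that $\ell_i\le t$ for all heavy blocks. By Fact 3, at least half of the vertices are within distance $\ell_i$ of $S_i$. By averaging, some vertex $r$ has this property for all $i$ in a set $I$ of at least $\eta t/16$ heavy blocks. Add elements of $I$ one at a time to a set $J$, until $\sum_{i\in J}\ell_i\ge t$ or $J=I$. Then

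$$\eta t/16\le\sum_{i\in J}\ell_i\le2t.$$

For $i\in J$ let $r_i$ be a vertex of $S_i$ nearest to $r$, and for $i\notin J$ let $r_i=r$. This tuple is admissible and satisfies (1). □

It remains to choose $N$ and $t$.

**Proposition 3.** *Let $N$ be an integer with $\varphi/(27B)\le N\le\varphi/(9B)$, and let*

$$t=\min\{N,\lfloor\log_B(K/(9N))\rfloor\}.$$

*Then $n\ge2N$, $t\ge1$, $9NB^t\le K$, and $\min\{MN,L\sqrt{Nt}\}=\Omega(\Delta)$.*

**Proof.** The first three claims follow from $\varphi\le\min\{n,K\}$ and the definition of $t$. Also $MN\ge\Delta/(27B)$. Since $L\ge n/(2N)$ and $N\le\varphi$, we have $L\sqrt{Nt}\ge\frac M2\sqrt{\rho^2t/\varphi}$. Thus it suffices to prove $\rho^2t=\Omega(\varphi^3)$.

If $t=N$, this follows from $\rho\ge\varphi$. Otherwise, put $r=K/\varphi\ge1$. Then $t\ge1+\lfloor\log_Br\rfloor=\Omega(\log 2r)$. Moreover,

$$2^\lambda=2+\lambda^{1/3}K/\psi\le3\lambda^{1/3}r\le3\cdot2^{\lambda/3}r,$$

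so $\lambda=O(\log2r)$. Hence $\rho^2t=\Omega(\rho^2\lambda)$, and $\rho^2\lambda=\psi^3\ge\varphi^3$. □

## 4 Lower bounds

We first treat the linear relaxation (Section 4.1). We then consider arbitrary algorithms, for polynomially many scenarios (Section 4.2) and for few scenarios (Section 4.3).

### 4.1 Gap of the linear relaxation

**Theorem 1.** *For all $n,K\ge2$ and $M\in[n]$, there is a $\{0,1,M\}$-instance with $n$ agents and $K$ scenarios on which $opt-lp=\Omega(\Delta)$ for both versions.*

**Proof.** Suppose that $\varphi\ge9B$. Take $N=\lfloor\varphi/(9B)\rfloor$ and $t$ as in Proposition 3, and let the rows of $A$ be the vectors of $H(N,t)$. A vector $y$ with at least $N/2$ coordinates in $\{\pm1\}$ has $\|y\|_2^2\ge N/2$. By Proposition 2, $A$ is $(1/2,\Omega(\sqrt{Nt}))$-unbalanced. Propositions 1 and 3 give the result.

If $\varphi<9B$, take $N=1$ and the two rows $1$ and $-1$. This matrix is $(1/2,1)$-unbalanced, so Proposition 1 gives $opt-lp\ge M/4\ge\Delta/(36B)$. □

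### 4.2 Complexity for polynomially many scenarios

**Theorem 2.** *There is an absolute constant $\alpha>0$ such that the following holds. Fix $\varepsilon\in(0,1)$. Let $K(n)$ and $M(n)$ be integer functions, computable in time polynomial in $n$, with $n^\varepsilon\le K(n)\le n^{1/\varepsilon}$ and $1\le M(n)\le n^{1-\varepsilon}$. Then* GAP MIN-MAX ASSIGNMENT *and* GAP MIN-MAX REGRET ASSIGNMENT *with gap $g\ge\alpha\Delta$ are strongly NP-hard on $\{0,1,M(n)\}$-instances with $n$ agents and $K(n)$ scenarios.*

**Proof.** Consider a family as in Fact 4, on $\nu$ elements, each belonging to some set. The assumptions give $\varphi\ge n^{2\varepsilon/3}$, so we can choose $n$ polynomial in $\nu$ with $\varphi\ge54B\nu$. The interval allowed for $N$ in Proposition 3 then has length at least $4\nu$. Choose a multiple $N$ of $2\nu$ in it, and define $t$ accordingly.

Replace the family by $N/(2\nu)$ disjoint copies. This preserves both cases of Fact 4, and gives $N/2$ elements and at least $N/8$ sets. Give each element $j$ a twin $j'$. The elements and their twins index the $N$ columns of $A$.

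Each set meets at most eight others, so we can color the sets greedily with nine colors, sets of equal color being disjoint. Each color defines a partition of the columns. Its parts are:

- the sets of this color;
- the sets formed by their twins;
- the pairs $\{j,j'\}$ such that $j$ belongs to no set of this color.

Number the parts of each partition $1,2,\dots$. For each color and each $h\in H(N,t)$, create a row of $A$ whose entries in the $p$-th part all equal the $p$-th coordinate of $h$. The rows are closed under negation, and there are at most $9NB^t\le K$ of them. Apply constructions 1-3 to $A$. Since $2^t\le K$, all of this takes polynomial time.

*Yes case.* Extend a signing $y$ with all sums 0 by putting $y_{j'}=-y_j$. Every part of every partition has sum 0. Thus $Ay=0$, and $opt\le k$ by Proposition 1(ii).

*No case.* Let $\delta=\gamma/48$, and let $y\in[-1,1]^N$ have at most $\delta N$ coordinates outside $\{\pm1\}$. If these coordinates are replaced by arbitrary signs, at least $\gamma N/8$ sets have a nonzero sum, which has absolute value at least 2. At most $3\delta N=\gamma N/16$ sets contain a replaced coordinate. Hence at least $\gamma N/16$ sets have a sum of absolute value at least 2 under $y$ itself, and at least $\gamma N/144$ of them have the same color.

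In the partition of this color, let $z_p$ be one quarter of the sum of $y$ over the $p$-th part, and pad $z$ with zeros to length $N$. Then $z\in[-1,1]^N$ and $\|z\|_2^2\ge\gamma N/576$. The row associated with this color and with $h$ has inner product $4\langle h,z\rangle$ with $y$. By Proposition 2, $A$ is $(\delta,\Omega(\sqrt{Nt}))$-unbalanced. Propositions 1(iii) and 3 give $opt\ge k+\Omega(\Delta)$.

The constants do not depend on $\varepsilon$, and Proposition 1(i) covers the regret version. □

### 4.3 Complexity for few scenarios

When $K\le\rho^{2/3}$ we have $\Delta=KM$. We show that, under ETH, allowing an arbitrary dependence of the running time on $K$ does not reduce the error below this order.

**Theorem 3.** *Assume ETH. There is a constant $\alpha'>0$ such that, for every fixed integer $M\ge1$, neither gap problem with gap $g\ge\alpha'KM$ can be solved on $\{0,1,M\}$-instances in time $F(K)n^{O(1)}$, for any computable $F$.*

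**Proof.** Consider a system as in Fact 5. We may assume that each variable occurs in some constraint and that each constraint allows some pair of labels.

Call the variables and the constraints *items*. The *options* of a variable are its labels, and the options of a constraint are its allowed pairs. A *check* $e$ consists of a constraint $C$ and one of its two variables $v$. For an option $\omega$ of any item, define $F_e(\omega)$ to be:

- the label $\omega$, if the item is $v$;
- minus the label that $\omega$ gives to $v$, if the item is $C$;
- 0 for all other items.

We create two scenarios $(e,+)$ and $(e,-)$ for each check, so $K=4m$. Put $W=2mM$ and $L=2WR$.

Each item is represented by the image of a family of parallel paths under the transformation of [1, 12]. It has a hub agent, a hub task, and agents and tasks $(\omega,i)$, $i\in[L]$, for each option $\omega$. The *idle* edges join agent $(\omega,i)$ to task $(\omega,i)$. The *active* edges join the hub agent to task $(\omega,1)$, agent $(\omega,i)$ to task $(\omega,i+1)$ for $i<L$, and agent $(\omega,L)$ to the hub task. A perfect matching of this graph *selects* one option: it uses the active edges of this option and the idle edges of the others.

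The active edges at hub agents cost 0. For a check $e$, give both edges of agent $(\omega,i)$ the sign $w_e=1$ if $i\le L/2$, and $w_e=-1$ otherwise. Then reverse the signs of $W|F_e(\omega)|\le L/2$ active edges of $\omega$, so that the signs of its active edges sum to $2WF_e(\omega)$. A signed edge costs $(1\pm w_e)/2$ in scenario $(e,\pm)$. All other edges are dummy. Let $k_0$ be half the number of non-hub agents, and let $w_e(a)$ be the sum of the signs in an assignment $a$.

For the min-max version, put $k=k_0$ and $b_s=0$ for all scenarios $s$.

For the regret version, compute the optimal values $z_s$, and put $z=\min_sz_s$, $b_s=z_s-z$ and $k=k_0-z$. Add $b_s$ *blocks of type $s$*, each with two agents and two tasks. The first agent has a *default* edge, of cost 1 in scenario $s$ and 0 in the others. It also has an *alternative* edge, of cost 0 in scenario $s$ and 1 in the others. Both edges of the second agent cost 0, and all edges leaving a block are dummy.

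The blocks do not change the values $z_s$. Indeed, each block has a matching of cost 0 in each scenario, and old agents matched into blocks can be rematched to old tasks at no greater cost. The instance has size polynomial in $m$ and $R$, and in both versions

$$f(a)-k=\max_sX_s,\qquad\text{where }X_s=val(a,s)-k_0-b_s.$$

*Yes case.* Select the options given by a satisfying labelling, and use all default edges. Then $X_s=0$ for all $s$.

*No case.* Let $a$ have $D$ dummy edges. Among the first agents of the blocks of type $s$, let $D_s$ use a dummy edge and $J_s$ use the alternative edge. Put $D'=\sum_sD_s$, $J=\sum_sJ_s$ and $X=\max_sX_s$. For $s=(e,\pm)$,

$$X_s\ge\pm\tfrac12w_e(a)+MD-\tfrac12(D-D')-D_s+J-2J_s.$$

Averaging over the $K\ge4$ scenarios gives the first inequality below. Choosing the better sign gives the second, for every check $e$:

$$X\ge\tfrac12(MD+J),\qquad X\ge\tfrac12|w_e(a)|-J. \tag{2}$$

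Suppose that $X<\gamma'mM/(2d)$. Then $D<\gamma'm/d$. Call an item *intact* if none of its agents uses a dummy edge. An intact item selects an option, and at most $D$ items are not intact. Label the intact variables by their selected options, and the other variables arbitrarily. Since $dD<\gamma'm$, some violated constraint is intact and has both variables intact. For one of its checks $e$, the two items involved disagree, so their total contribution to $w_e(a)$ has absolute value at least $2W$.

In every other item, the sign $w_e$ depends only on the agent and sums to zero over the agents. These items together therefore contribute at most $D$ in absolute value. By (2),

$$X\ge W-D/2-J\ge W-2X.$$

Hence $X\ge2mM/3$, a contradiction. We conclude that $opt\ge k+\gamma'KM/(8d)$, and Fact 5 gives the result. □

## 5 Upper bounds

We round a fractional solution by merging assignments in pairs, as in [3]. Each round uses a signing with few sign changes (Section 5.1), and the errors of the rounds form a geometric series (Section 5.2).

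### 5.1 Merging assignments

Let $v_1,\dots,v_m\in[-1,1]^K$. A *change* of a signing $\sigma\in\{\pm1\}^m$ is an index $i<m$ with $\sigma_i\ne\sigma_{i+1}$. Its *discrepancy* is $\|\sum_i\sigma_iv_i\|_\infty$.

Part (ii) below is a standard consequence of Fact 2; a related splitting theorem is applied to budgeted matchings in [8]. Part (iii) is the method of Alon and Graur [2].

**Proposition 4.** *(i) For each $T\in[m]$, a signing with fewer than $T$ changes and discrepancy $O(m\sqrt{\log(2+K/T)/T})$ can be found in polynomial time.*

*(ii) Some signing has at most $K$ changes and discrepancy at most $2K$.*

*(iii) A signing with $O(K\log2m)$ changes and discrepancy at most $K$ can be found in polynomial time.*

**Proof.** (i) Cut $[m]$ into $T$ intervals of length at most $2m/T$. Apply Fact 1 to their sums, divided by $2m/T$.

(ii) Apply Fact 2 to the coordinates of the step function equal to $v_i$ on $(i-1,i)$. Let $\sigma_i$ be the value of the resulting function at a point of continuity in $(i-1,i)$. At most $K$ of these intervals contain a sign change, and each contributes at most 2 to the discrepancy.

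(iii) Add zero vectors so that $m$ is a power of 2. We maintain $y\in[-1,1]^m$ with $\sum_iy_iv_i=0$, constant on each interval of a partition of $[m]$. Start with one interval and $y=0$.

In each round, halve every interval on which $|y_i|<1$. Keeping the other values fixed, the feasible values on these halves form a nonempty polytope defined by bounds and $K$ equations. Move to one of its vertices, where at most $K$ values lie outside $\{\pm1\}$.

After $\log m$ rounds there are at most $1+K\log m$ intervals, and at most $K$ coordinates lie outside $\{\pm1\}$. Round each of these to a nearest sign. □

Let $\underline c_{ij}=\min_sc^s_{ij}$. In an $M$-bounded instance, $\hat c^s_{ij}=c^s_{ij}-\underline c_{ij}$ lies in $[0,1]$.

**Proposition 5.** *Given $2q$ assignments of an $M$-bounded instance, one can construct $qn$ vectors in $[-1,1]^K$ with the following property. From any signing with at most $T$ changes and discrepancy at most $E$, one obtains $q$ assignments whose average value, in every scenario, exceeds that of the given assignments by at most $(E/2+MT)/q$. Both steps take polynomial time.*

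**Proof.** Group the assignments into pairs $(a,a')$, viewed as bijections from agents to tasks. For each pair, let $\tau=a^{-1}\circ a'$, and list the agents cycle by cycle in the order $i,\tau(i),\tau^2(i),\dots$. Associate with agent $i$ the vector $(\hat c^s_{i,a(i)}-\hat c^s_{i,a'(i)})_{s\in[K]}$. Concatenate the $q$ lists.

Given a signing, let agent $i$ of a pair claim task $a(i)$ if its sign is $+1$, and task $a'(i)$ otherwise. Negating the whole signing preserves its changes and its discrepancy. We may thus assume that the total $\underline c$-cost of the claims is at most half that of the $2q$ assignments. Then, in every scenario, the total cost of the claims is at most $E/2$ plus half the total value of the $2q$ assignments.

The task $a'(i)=a(\tau(i))$ is claimed twice exactly when $i$ has sign $-1$ and $\tau(i)$ has sign $+1$. If this happens $u\ge1$ times in a cycle of $\tau$, the list of this cycle contains at least $2u-1\ge u$ changes. So at most $T$ tasks are claimed twice in total. For each of them, move one claimant to an unclaimed task of the same pair. This gives $q$ assignments and adds at most $MT$ to the total cost. □

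### 5.2 Rounding the linear relaxation

**Theorem 4.** *For both versions and every $M$-bounded instance with $M\in[n]$, we have $opt\le lp+O(\Delta)$. Moreover, an assignment $a$ with*

$$f(a)\le lp+O\big(M\min\{K\log n,\ \psi,\ \rho\}\big)$$

*can be found in deterministic polynomial time. Its error is $O(\Delta)$ if $K\ge(n/M)^{2/3}$, and $O(\Delta\log n)$ in all cases.*

**Proof.** Let $x$ be an optimal fractional solution. It suffices to bound $val(a,s)-val(x,s)$ for all $s$ at once. Compute a Birkhoff decomposition $x=\sum_l\mu_la_l$ with at most $n^2$ terms.

An assignment $a_l$ of least $\underline c$-cost has $\underline c$-cost at most that of $x$, and $\hat c^s$-cost at most $n$. This gives the bound $n=M\rho$.

For the other bounds, let $Q$ be the power of 2 with $n^3\le Q<2n^3$. Take $\lfloor Q\mu_l\rfloor$ copies of each $a_l$, and add at most $n^2$ arbitrary assignments to obtain $Q$ in total. Their average value in scenario $s$ is at most $val(x,s)+n^3M/Q\le val(x,s)+M$. Now apply Proposition 5 with $q=Q/2,Q/4,\dots,1$, until one assignment remains.

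With the signings of Proposition 4(ii), the total increase is at most $\sum_q(K+MK)/q\le4KM$. With those of Proposition 4(iii), it is $O(KM\log n)$, and the procedure takes polynomial time.

The bound $O(M\psi)$ needs proof only when $\psi\le\rho$. Use Proposition 4(i) with $T=\lceil q^{2/3}\psi\rceil\le qn$. Since $T\ge\rho^{2/3}$, we have $\log(2+K/T)\le\lambda$. As $n\sqrt\lambda=M\psi^{3/2}$, the discrepancy is

$$O\Big(qn\sqrt{\lambda/(q^{2/3}\psi)}\Big)=O(q^{2/3}M\psi).$$

The term $MT$ is of the same order. The total increase is therefore $O(M\psi\sum_qq^{-1/3})=O(M\psi)$, because $q$ ranges over powers of 2.

Taking the best of these assignments proves both bounds. Finally, if $K\ge\rho^{2/3}$, then $\lambda\le2K\rho^{-2/3}$, so $\psi\le\rho^{2/3}\lambda\le2K$ and $\min\{\psi,\rho\}\le2\varphi$. □

**Corollary 1.** *Assume $P\ne NP$. Let $K=\lceil n^\kappa\rceil$ for a fixed rational $\kappa>2/3$, on which the constants below may depend.*

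*(i) For costs in $\{0,1\}$, the best error achievable in polynomial time is $\Theta(n^{2/3}\log^{1/3}n)$, for both versions.*

*(ii) For costs in $\{1,2\}$, the best ratio achievable in polynomial time for the min-max version is $1+\Theta(((\log n)/n)^{1/3})$.*

**Proof.** (i) Apply Theorems 2 and 4 with $M=1$, noting that $\lambda=\Theta(\log n)$.

(ii) Adding 1 to all 0-1 costs preserves errors and places the optimum between $n$ and $2n$. □

The factor $\log n$ that remains for small $K$ is related to necklace splitting. In this problem, a string of $m$ beads has $p$ colors, each occurring an even number of times. It must be cut into pieces that two parties can share, each receiving half of every color. To our knowledge, the best polynomial algorithm uses $O(p\log m)$ cuts [2].

**Proposition 6.** *If a polynomial algorithm finds an assignment with error $O(K)$ for every min-max instance with 0-1 costs, then necklaces can be split with $O(p)$ cuts in polynomial time.*

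**Proof.** Replace each bead by $p$ consecutive copies. Let the $n=pm$ copies be the agents of one cycle, as in construction 1, with dummy edges of cost 1.

For a color $r$, define signs $w_r$ on the cycle edges. An agent of color $r$ has sign $+1$ on its positive edge and $-1$ on its negative edge. Half of the other agents have sign $+1$ on both edges, and half have sign $-1$ on both. Use the $K=2p$ scenarios $(1\pm w_r)/2$.

We have $lp\le n/2$, so by Theorem 4 the algorithm returns an assignment $a$ with $f(a)\le n/2+O(p)$. If $a$ has $D$ dummy edges, then $f(a)=(n+D+\max_r|w_r(a)|)/2$. Thus $D$ and all $|w_r(a)|$ are $O(p)$.

Give the first party the copies that use positive edges, and the second party the rest. The owner changes between agents $i$ and $i+1$ only if one of them, or task $i+1$, lies on a dummy edge. So there are at most $3D$ cuts. The imbalance of color $r$ is at most $|w_r(a)|+D=O(p)$ copies, that is, $O(1)$ beads.

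Now give each divided bead entirely to one party. There are still $O(p)$ cuts, and the imbalances sum to $O(p)$ beads. Transferring $O(p)$ single beads, with at most two new cuts each, removes them. □

## 6 Conclusions

We determined the additive gap of the linear relaxation of min-max and min-max regret assignment up to a constant factor, for all $M$-bounded instances with $M\le n$ and $K\ge2$. When $K$ is polynomially related to $n$ and $M\le n^{1-\varepsilon}$, no polynomial algorithm improves on this worst-case estimate by more than a constant factor, unless $P=NP$.

In particular, large dummy costs are not needed for strong negative results. With $n$ scenarios, the unavoidable error is of order $n^{2/3}\log^{1/3}n$ for 0-1 costs, and it grows as the cube root of the dummy cost throughout this range. The exponent $2/3$, in place of the exponent $1/2$ of discrepancy theory, comes from long alternating cycles: keeping $N$ cycles whole causes an imbalance of about $n/\sqrt N$, while breaking them costs about $MN$.

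Two questions are not settled here. Our computational lower bounds do not cover $M=n^{1-o(1)}$. Also, for $K$ much smaller than $(n/M)^{2/3}$, an assignment within $O(KM)$ of the relaxation exists, but we do not know how to find one in polynomial time. By Proposition 6, such an algorithm would also split necklaces with a linear number of cuts.
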